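# The Capacity of Concept Component Analysis: Limits of Superposition for Accurate Linear Unmixing of Binary Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Component Analysis (ConCA) aims to recover the log-posterior of every value of every latent concept from a language model's representation. It uses an encoder with no activation function, and it is intended for settings with more concepts than dimensions. We show how far this can be taken for binary concepts in $m$ dimensions.

Let the gain $\Gamma$ bound the product of the norms of a logit readout and a representation. For every $\kappa>0$, a linear encoder with sufficiently small inverse-polynomial error recovers at most $\exp(O(\Gamma^2m^\kappa))$ concepts whose posteriors are pairwise separated by a constant. A construction attains $\exp(\Omega(\Gamma^2))$ for gains between a constant and $\sqrt m$. In contrast, one log-sigmoid activation recovers $\exp(\Omega(m))$ such concepts exactly, at constant gain.

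For sparse codes with interference $m^{-\gamma}$, accurate linear encoders have only polynomial capacity at any gain. For exact encoders, superposition begins at interference of order $m^{-1/4}$, and this order is sharp.

The obstruction is that the two log-posteriors of a concept lie on the transcendental curve $e^a+e^b=1$. We turn this fact into a rank bound using auxiliary polynomials.

## 1 Introduction

Much of mechanistic interpretability assumes that a language model stores more concepts than it has dimensions (Elhage et al., 2022). A method for extracting concepts should therefore be able to return many more concepts than the width of its input. Whether it can depends on what it is asked to return, and on the operations it may use.

### 1.1 Revisiting Linear Unmixing

**Concept Component Analysis.** Liu et al. (2026) model concepts as discrete latent variables $z_1,\dots,z_\ell$. Their Theorem 2.1 describes the representation of a context $\mathbf x$ as

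$$\mathbf f(\mathbf x)\approx\mathbf A\big[[\log p(z_1\mid\mathbf x)]_{z_1};\dots;[\log p(z_\ell\mid\mathbf x)]_{z_\ell}\big]+\mathbf b,\tag{1}$$

where each block lists all values of one concept. ConCA estimates the stacked vector using an affine encoder and a regularization module, with a sparsity prior intended to handle $\ell>m$. The authors suggest that the nonlinear activation of a sparse autoencoder can be dropped.

**Known Capacity of Linear Readouts.** Existing theory appears to support this suggestion. Garg, Kleinberg and Peng (2026) show that $O(k^2\log\ell)$ dimensions suffice to read $k$-sparse features linearly, to constant error. They also show that an activation function adds little capacity in their model.

### 1.2 Motivation and Contributions

The targets of ConCA differ from sparse features in two ways. The posterior of an inactive concept need not be zero, so it can absorb interference from other concepts. On the other hand, the posteriors of each concept must sum to one.

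> **Problem.** If both the posteriors and the representation are chosen as favourably as possible, how many concepts can be linearly unmixed from $m$ dimensions?

**Contributions.** We study binary concepts and encoders that return both log-posteriors.

- At bounded gain and sufficiently small inverse-polynomial error, the number of pairwise separated concepts is at most $\exp(O(m^\kappa))$, for any fixed $\kappa>0$ (Theorem 2.1).
- If polylogarithmically many concepts can take different posterior levels at once, and the error is inverse quasi-polynomial, the bound becomes quasi-polynomial (Theorem 2.2).
- For sparse codes with polynomially small interference and error, the bound is polynomial without any restriction on gain (Theorem 2.3).

Section 3 gives constructions showing that the dependence on gain is nearly optimal and that the threshold for exact superposition is optimal. It also shows that a single activation function restores exponential capacity.

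## 2 How Many Concepts Can a Linear Encoder Recover?

### 2.1 Preliminary: Encoders and Families of Concepts

Let $\mathbf f(\mathbf x)\in\mathbb R^m$ with $m\ge2$. Biases are absorbed into a constant coordinate, which counts towards $m$. Write $\sigma(s)=1/(1+e^{-s})$ and

$$p_i(\mathbf x)=p(z_i=1\mid\mathbf x)=\sigma(s_i(\mathbf x)).$$

A *linear encoder* has outputs $a_i(\mathbf x)=\langle\mathbf u_i,\mathbf f(\mathbf x)\rangle$ and $b_i(\mathbf x)=\langle\mathbf v_i,\mathbf f(\mathbf x)\rangle$. It has *error* at most $\eta$ if, for all $i$ and $\mathbf x$,

$$|a_i(\mathbf x)-\log p_i(\mathbf x)|\le\eta,\qquad|b_i(\mathbf x)-\log(1-p_i(\mathbf x))|\le\eta.$$

It is *exact* if $\eta=0$. It has *gain* at most $\Gamma$ if $\|\mathbf u_i-\mathbf v_i\|\,\|\mathbf f(\mathbf x)\|\le\Gamma$ for all $i$ and $\mathbf x$. We always take $\Gamma\ge1$.

To count concepts, we must exclude copies of the same concept. We use three ways of doing so.

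**Definition.**

- The concepts are *$\tau$-distinct* if every pair $i\ne j$ has a context with $|p_i(\mathbf x)-p_j(\mathbf x)|\ge\tau$.
- Let $J\subset(0,1)$ be a closed interval of positive length. The concepts are *$k$-graded on $J$* if every set $S$ of $k$ concepts has a context in which each point of $J$ is within $1/k$ of some $p_i(\mathbf x)$, $i\in S$.
- The concepts form a *$(\tau,\varepsilon)$-sparse code* if there are baseline logits $c_i$ and contexts $\mathbf x_1,\dots,\mathbf x_\ell$ with
$$|p_i(\mathbf x_i)-\sigma(c_i)|\ge\tau,\qquad|s_i(\mathbf x_j)-c_i|\le\varepsilon\quad(j\ne i).$$
We call $\varepsilon$ the *interference*.

### 2.2 Normalization Limits Superposition

**Theorem 2.1.** *For all $\tau,\kappa\in(0,1)$ there is a constant $C$ with the following property. Suppose that $\ell$ binary concepts and a linear encoder satisfy:*

- *(i) **(Distinctness Condition)** the concepts are $\tau$-distinct;*
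- *(ii) **(Accuracy Condition)** the error is at most $m^{-C}$;*
- *(iii) **(Gain Condition)** the gain is at most $\Gamma$.*

*Then*
$$\log\ell\le C\,\Gamma^2m^\kappa.$$

For graded concepts, the dependence on width becomes polylogarithmic.

**Theorem 2.2.** *For every $J$ there is a constant $C$ with the following property. Put $D=\lceil\log(m\Gamma)\rceil+2$. Suppose that the concepts are $k$-graded on $J$ with $k\ge CD^2\log D$. If a linear encoder has gain at most $\Gamma$ and error at most $D^{-CD^2}$, then*
$$\log\ell\le\Gamma^2D^C\log k.$$

For sparse codes with small interference, no Gain Condition is needed.

**Theorem 2.3.** *Let the concepts form a $(\tau,\varepsilon)$-sparse code, where $\tau\in(0,1)$.*

*(a) For every $\gamma\in(0,1)$ there is $C=C(\tau,\gamma)$ such that, if $m\ge C$, $\varepsilon\le m^{-\gamma}$, and some linear encoder has error at most $m^{-C}$, then*
$$\ell<(3m)^{14\lceil15/\gamma\rceil}.$$

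*(b) If $\varepsilon\le(\tau/e)(2m+2)^{-1/4}$ and some linear encoder is exact, then $\ell\le2m+2$.*

**Justification for the Conditions.** Condition (i) only excludes near-duplicates. It assumes neither sparsity nor independence. Condition (ii) formalizes accurate recovery of the stacked vector in Eq. (1). Some inverse-polynomial accuracy is necessary, since error $\eta$ permits $\exp(\Omega(\eta^2m))$ concepts (Proposition 3.1). Condition (iii) holds with constant $\Gamma$ in the usual picture of superposition by nearly orthogonal unit vectors, when boundedly many are active. The factor $\Gamma^2$ is necessary (Proposition 3.2).

None of the theorems refers to the training objective or to the distribution of contexts. They apply to any sparsity penalty and any value of $H(\mathbf z\mid\mathbf x)$.

**Regularization Modules.** Dropout and BatchNorm are affine at inference time. The output of GroupNorm with $G$ groups is affine in a vector made of $G$ rescaled copies of $\mathbf f(\mathbf x)$, and LayerNorm is the case $G=1$. The theorems therefore cover these ConCA variants with width $Gm+1$, the gain being measured on the enlarged vector.

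**Idea of the Proofs.** A polynomial of degree $D$, applied entrywise to matrices of rank $m$, gives rank $m^{O(D)}$. A polynomial in one matrix can shrink interference from $\varepsilon$ to about $\varepsilon^D$. This is the argument of Alon (2003), and it leaves room for exponential capacity.

A ConCA encoder supplies two low-rank matrices, whose entries lie near the curve $e^a+e^b=1$. There are about $D^2/2$ monomials in $(a,b)$, and they remain independent on this curve. A suitable polynomial therefore shrinks interference to $\varepsilon^{\Omega(D^2)}$ at the same cost in rank. The main work is to keep this polynomial large on active entries, and to find small interference inside an arbitrary family of distinct concepts.

## 3 Constructions: Sharpness and the Role of the Activation

Fix $J=[1/2,3/4]$ and the levels $\pi_j=\frac34-\frac{j-1}{4k}$, for $1\le j\le k$. Call a family *$k$-steerable* if every ordered tuple of $k$ different concepts has a context in which its posteriors are $\pi_1,\dots,\pi_k$. Such a family is $k$-graded on $J$. It is $1/8$-distinct when $\ell\ge k\ge2$.

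The first construction is the standard one from nearly orthogonal vectors.

**Proposition 3.1 (One activation suffices).** *Let $k\ge1$ and $\varepsilon\in(0,1]$. There is a $k$-steerable family of*
$$\ell=\big\lfloor\exp\big((m-1)\varepsilon^2/(256k^2)\big)\big\rfloor$$
*concepts with $s_i(\mathbf x)=\langle\mathbf d_i,\mathbf f(\mathbf x)\rangle$ and $\|\mathbf d_i\|\,\|\mathbf f(\mathbf x)\|\le13\sqrt k$. The encoder $\log\sigma(\pm\langle\mathbf d_i,\mathbf f\rangle)$ therefore recovers all log-posteriors exactly.*

*For $k=1$, the family is a $1/4$-distinct $(1/2,\varepsilon)$-sparse code. It also has a linear encoder of error at most $\varepsilon$ and gain at most $13$.*

**Proposition 3.2 (Gain can replace the activation).** *For $\ell\ge k\ge2$, there is a $k$-steerable family of $\ell$ concepts with an exact linear encoder of width $m=2k^2\lceil k\log_2\ell\rceil$ and gain at most $\sqrt{3m}$.*

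**Proposition 3.3 (Exact sparse superposition).** *There is an absolute constant $C$ such that, whenever $Cm^{-1/4}\le\varepsilon\le1$, some $(1/2,\varepsilon)$-sparse code with $\ell\ge\varepsilon^4m^2/C$ has an exact linear encoder of width $m$.*

In each exact construction, we may project $\mathbf f$ onto the span of the encoder vectors. This preserves the outputs and does not increase the gain. It also makes $\mathbf f$ a linear function of the stacked log-posteriors, so Eq. (1) holds with equality.

Table 1 compares the resulting capacities.

| Concepts | Linear: upper bound | Linear: attained | Log-sigmoid: attained |
|---|---|---|---|
| $1/8$-distinct, $19\le\Gamma\le\sqrt m$ | $\exp(\Gamma^2m^{o(1)})$ | $\exp(\Omega(\Gamma^2))$ | $\exp(\Omega(m))$ |
| $k$-graded, $k=\lceil\log^3m\rceil$, $k^2\le\Gamma\le\sqrt m$ | $\exp(\Gamma^2\log^{O(1)}m)$ | $\exp(\Gamma^2/\log^{O(1)}m)$ | $\exp(m/\log^{O(1)}m)$ |
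| $(1/2,m^{-\gamma})$-sparse, $0<\gamma<1/4$ | $m^{O(1/\gamma)}$ | $\Omega(m^{2-4\gamma})$ | $\exp(\Omega(m^{1-2\gamma}))$ |
| $(1/2,m^{-\gamma})$-sparse, $1/4<\gamma<1/2$ | $2m+2$ | $m-1$ (one-hot) | $\exp(\Omega(m^{1-2\gamma}))$ |

*Table 1. The number of binary concepts that can be recovered exactly, for large $m$.*

> **Highlight.** For gains up to $\sqrt m$, the logarithm of the capacity of exact linear unmixing is determined by the gain, up to a factor $m^{o(1)}$. With one activation function, it grows linearly with the width.

## 4 Conclusion

A representation can be an exact linear mixture of the log-posteriors of exponentially many distinct binary concepts. No accurate linear encoder of bounded gain can unmix that many, however the posteriors are chosen. ConCA can avoid this limit with a small change: predict each logit linearly, and normalize within each concept.

# Appendix

## A Related Work

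**Capacity of Linear Representations.** The closest result is that of Garg et al. (2026). They place the width needed to read $k$-sparse features at constant error between $\Omega(\frac{k^2}{\log k}\log\frac\ell k)$ and $O(k^2\log\ell)$, when $\ell$ is large relative to $k$. Both bounds are logarithmic in $\ell$. Under the conditions of Theorem 2.1, an exact encoder of bounded gain needs width larger than every power of $\log\ell$.

Demanding very small error in their model also prevents superposition, because their targets contain an identity matrix. That argument does not apply here. Our targets are free, and Proposition 3.1 has exactly linear logits for exponentially many concepts.

**Log-Posteriors and Encoders.** Liu et al. (2025) relate representations to joint log-posteriors, and Liu et al. (2026) pass to marginals. Our results concern the unmixing step and do not assume their mixing theorem. Barin-Pacela et al. (2026) study failures of linear probes and sparse autoencoders under superposition.

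**Self-Normalization.** In the terminology of Andreas et al. (2015), each concept readout is a self-normalized log-linear model. They study the likelihood cost and normalizer variance of one such model. We bound how many can share a representation.

**Techniques.** Applying polynomials entrywise to bound rank follows Alon (2003). Auxiliary polynomials on transcendental curves come from transcendence theory; see Bombieri and Pila (1989). Lemma C.1 is a multiplicity estimate of a classical type (Gabrielov, 1999), for which we give a direct proof. Lemma C.4 is in the spirit of the exponential tilting arguments of Eldan (2018). Proposition 3.2 uses perfect hash families (Fredman and Komlós, 1984).

## B Limitations and Discussion

**Theoretical limitations.** We treat binary concepts only. Error is measured in the worst case over the contexts that witness the hypotheses, and not on average over a corpus. The constants are not optimized, so the results make no numerical prediction for current models.

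The bounds also need both log-posteriors, as in Eq. (1). If only $\log p_i$ is requested, then $\log p_i(\mathbf x_j)=\langle\mathbf e_i,\mathbf e_j\rangle-2$, with nearly orthogonal unit vectors $\mathbf e_i$, gives exponential capacity.

**Discussion.** Two questions remain open. For sparse codes with $\gamma<1/4$, we know the optimal exponent only between $2-4\gamma$ and $O(1/\gamma)$. We also do not know whether exact sparse codes can have exponential size when the interference is a small constant and the gain is unrestricted.

## C Lemmas on the Log-Posterior Curve

For $p\in[0,1]$, define

$$\psi_p(t)=\int_0^t\frac{e^\xi-1}{1-p+pe^\xi}\,d\xi.$$

For $0<p<1$, this equals $\big(\log(1-p+pe^t)-pt\big)/(p(1-p))$. Given a baseline $c\in\mathbb R$, put $p=\sigma(c)$ and define the affine bijection

$$\Phi_c(a,b)=(t,w),\qquad t=a-b-c,\qquad w=\frac{\log(1-p)-b-pt}{p(1-p)}.$$

It sends $(\log\sigma(s),\log\sigma(-s))$ to $(s-c,\psi_p(s-c))$. Changing $a$ and $b$ by at most $\eta$ changes $t$ by at most $2\eta$, and $w$ by at most $3\eta/(p(1-p))$.

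We have $\psi_p(0)=\psi_p'(0)=0$. Differentiation gives

$$\psi_p''=\frac{e^t}{(1-p+pe^t)^2}=R(\psi_p'),\qquad R(y)=(1-py)(1+(1-p)y).\tag{2}$$

Thus $e^{-|t|}\le\psi_p''(t)\le e^{|t|}$ on the real line. Using convexity for $|t|>1$, we obtain

$$\psi_p(t)\ge\frac{\min(t^2,|t|)}{2e}\quad(t\in\mathbb R),\qquad\psi_p(t)\le\frac{et^2}2\quad(-1\le t\le1).\tag{3}$$

The function $\psi_p$ is holomorphic for $|\operatorname{Im}t|<\pi/2$, and its Taylor coefficients at $0$ are continuous in $p$. On the complex unit disc, the denominator of the integrand has real part at least $e^{-1}\cos1$. Hence $|\psi_p|\le9$ there, uniformly in $p$.

For a polynomial $Q(t,w)$, write $\widetilde Q(t)=Q(t,\psi_p(t))$. Let $\operatorname{ord}Q$ be the order of vanishing of $\widetilde Q$ at $0$.

**Lemma C.1 (Multiplicity bound).** *For every $p\in[0,1]$ and every nonzero $Q\in\mathbb C[t,w]$ of degree $d$, we have $\operatorname{ord}Q\le3d^2$.*

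*Proof.* Orders and degrees add under multiplication, so assume that $Q$ is irreducible. If $d=1$, the order is at most $2$, because $\psi_p''(0)=1$. For $d\ge2$, put

$$\Delta=Q_{tt}Q_w^2-2Q_{tw}Q_tQ_w+Q_{ww}Q_t^2+Q_w(Q_w+pQ_t)(Q_w-(1-p)Q_t).$$

This has degree at most $3d-3$. Expand $Q_w^2\widetilde Q''$ using (2), and substitute $Q_w\psi_p'=\widetilde Q'-Q_t$. The result is $\widetilde\Delta$ plus a holomorphic multiple of $\widetilde Q'$. Therefore $\operatorname{ord}\Delta\ge\operatorname{ord}Q-2$.

Suppose that $Q$ divides $\Delta$. Choose a local branch $w=g(t)$ of $Q=0$ on which $Q_w\ne0$. Implicit differentiation gives $\Delta+Q_w^3(g''-R(g'))=0$ along this branch, so $g''=R(g')$. The algebraic function $y=g'$ is nonconstant because $d\ge2$. Then

$$H=\frac{1+(1-p)y}{1-py}$$

is a nonzero algebraic function with $H'=H$. This is impossible, since $e^t$ is not algebraic.

Thus $Q$ and $\Delta$ are coprime. If both have order at least $n$, substitution maps the local ring $\mathbb C\{t,w\}/(Q,\Delta)$ onto $\mathbb C\{t\}/(t^n)$. Their intersection multiplicity is then at least $n$. Bézout's theorem gives $\operatorname{ord}Q-2\le d(3d-3)$. ∎

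**Lemma C.2 (A peak at any prescribed point).** *For every integer $r\ge1$ and every $\delta>0$, there is $M$ with the following property. For each $p\in[0,1]$ and each $Z\in\mathbb R^2$ with $\|Z\|\ge\delta$, there is a real polynomial $Q$ with coefficients bounded by $M$ such that*

$$\deg Q\le14r,\qquad\operatorname{ord}Q\ge r^2,\qquad|Q(Z)|\ge1.$$

**Intuition.** Counting dimensions gives polynomials of high order, but all of them might vanish at $Z$. Finding two coprime ones lets us exclude this, at the cost of doubling the degree.

*Proof.* We use the following classical fact. If two coprime forms on $\mathbb P^2_{\mathbb C}$ have degrees $d_1,d_2$, their intersection scheme imposes independent conditions on forms of every degree at least $d_1+d_2-2$ (see Eisenbud et al., 1996). This follows from the Koszul resolution, since $H^1(\mathcal O(j))=0$ for all $j$ and $H^2(\mathcal O(j))=0$ for $j\ge-2$. Every subscheme then imposes independent conditions as well.

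Let $U$ be the space of complex polynomials of degree at most $E=7r$ and order at least $2r^2$. It has codimension at most $2r^2$, so it is nonzero. Let $G$ be its greatest common divisor, of degree $g$. The multiples of $G$ have codimension $g(2E-g+3)/2\ge gE/2$. Hence $g\le4r/7$, and Lemma C.1 gives

$$\operatorname{ord}G\le48r^2/49<r^2.$$

The polynomials in $G^{-1}U$ therefore have order at least $r^2$ and no common factor. Two of them are coprime: take any nonzero member, and then a member outside the finitely many proper subspaces defined by its irreducible factors.

Let $\zeta\in\mathbb R^3$ be a unit vector other than $\pm(0,0,1)$. Homogenize the two polynomials, and multiply each by a generic linear form vanishing at $\zeta$. The resulting forms are coprime and have degrees at most $7r+1$. Their intersection contains $\zeta$. It also contains the length-$r^2$ subscheme of the curve $w=\psi_p(t)$ at the origin.

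Consider the map that sends a form $F$ of degree $14r$ to the first $r^2$ Taylor coefficients of $F(t,\psi_p(t),1)$, together with $F(\zeta)$. By the classical fact, this map is surjective. Its matrix is real and continuous in $(p,\zeta)$. Its smallest singular value is therefore bounded away from zero on the compact set

$$p\in[0,1],\qquad\zeta_1^2+\zeta_2^2\ge\delta^2/(1+\delta^2).$$

Take $\zeta=(Z,1)/\|(Z,1)\|$, and let $F$ be the preimage of $(0,\dots,0,1)$ of least norm. Then $Q=F(\cdot,\cdot,1)$ has bounded coefficients and the required order. Finally, $Q(Z)=\|(Z,1)\|^{14r}\ge1$. ∎

We next record the rank argument. Let $(a_{jh})$ and $(b_{jh})$ be $L\times L$ matrices of rank at most $m$. Let $Q_1,\dots,Q_L$ be polynomials of degree at most $D$, where $D\ge1$. Every row of $(Q_j(a_{jh},b_{jh}))$ lies in the span of entrywise products of at most $D$ vectors from a fixed list of $2m$. Therefore

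$$\operatorname{rank}\big(Q_j(a_{jh},b_{jh})\big)_{j,h}\le(2m+1)^D<(3m)^D.\tag{4}$$

When $L=(3m)^D$, this matrix is singular. In particular, it cannot be strictly diagonally dominant.

**Lemma C.3 (No large near-identity pattern).** *For every integer $r\ge1$ and $\tau\in(0,1)$, there is $\theta\in(0,1]$ such that the following cannot all hold for real $L\times L$ matrices $a,b,s$ with $L=(3m)^{14r}$:*

1. *$a$ and $b$ have rank at most $m$.*
2. *They are entrywise within $\eta=\theta L^{-2}$ of $\log\sigma(s)$ and $\log\sigma(-s)$, respectively.*
3. *There are numbers $c_j$ with $|\sigma(s_{jj})-\sigma(c_j)|\ge\tau$ and $|s_{jh}-c_j|\le\varepsilon=\theta L^{-1/r^2}$ for all $h\ne j$.*

*Proof.* Assume all three. We choose a polynomial for each row that makes the row strictly diagonally dominant, contradicting (4).

Put $\lambda=\tau/(20L)$ and take $\theta\le\tau/120$, so that $\eta\le\lambda$. Fix $j$ and let $p=\sigma(c_j)$.

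Suppose first that $p\le\lambda$. For $h\ne j$ we have $\sigma(s_{jh})\le e\lambda$, and so $|b_{jh}|\le2e\lambda+\eta\le7\lambda$. On the diagonal $\sigma(s_{jj})\ge\tau$, and so $|b_{jj}|\ge\tau/2=10L\lambda$. The polynomial $b$ works. If $p\ge1-\lambda$, the polynomial $a$ works by symmetry.

Otherwise $p(1-p)\ge\lambda/2$. Put $Z_h=\Phi_{c_j}(a_{jh},b_{jh})$. Since $\sigma$ is $1/4$-Lipschitz, $\|Z_j\|\ge4\tau-2\eta\ge\tau$. Lemma C.2 supplies $Q$ with $|Q(Z_j)|\ge1$.

For $h\ne j$, the point $Z_h$ is within $6\eta/\lambda\le1$, in each coordinate, of a point $(t,\psi_p(t))$ with $|t|\le\varepsilon$. Apply the Schwarz lemma to $\widetilde Q$ on the unit disc, and use the Lipschitz continuity of $Q$ on $[-10,10]^2$. For some $M'=M'(r,\tau)$,

$$|Q(Z_h)|\le M'\big(\varepsilon^{r^2}+6\eta/\lambda\big)\le M'\theta(1+120/\tau)/L.$$

This is less than $1/L$ for small $\theta$. The polynomial $Q\circ\Phi_{c_j}$ then works. ∎

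**Lemma C.4 (Finding small interference).** *Let a linear encoder have gain at most $\Gamma$. Attach a context $\mathbf x(S)$ to every set $S$ of $k$ concepts. Let $L\ge1$ be an integer and $\varepsilon\in(0,1]$, and suppose that*

$$\log\ell>10\,\Gamma^2\varepsilon^{-2}\log(3kL).$$

*Then there are disjoint $k$-sets $S_1,\dots,S_L$ and numbers $c_j\in[-\Gamma,\Gamma]$ such that*

$$|a_i(\mathbf x(S_j))-b_i(\mathbf x(S_j))-c_j|\le\varepsilon\qquad(i\in S_h,\ h\ne j).$$

**Intuition.** We tilt the uniform distribution on concepts so that, in every context, almost all concepts have nearly the same logit. Independently sampled sets then barely interfere.

*Proof.* Rescale so that $\mathbf d_i=\mathbf u_i-\mathbf v_i$ satisfies $\|\mathbf d_i\|\le1$, and $\|\mathbf f\|\le\Gamma$. Put $K=\Gamma^2\varepsilon^{-2}\log(8kL^2)$. Let $\mu$ maximize

$$\Psi(\mu)=\log\sum_ie^{2K\langle\mu,\mathbf d_i\rangle}-K\|\mu\|^2,$$

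which tends to $-\infty$ at infinity. Define a distribution by $\nu_i\propto e^{2K\langle\mu,\mathbf d_i\rangle}$. Stationarity gives $\mu=\mathbb E_\nu\mathbf d_i$. Hence $\|\mu\|\le1$ and $\nu_i\le e^{4K}/\ell$.

For every vector $\mathbf y$, the inequality $\Psi(\mu+\mathbf y/(2K))\le\Psi(\mu)$ reads

$$\mathbb E_\nu e^{\langle\mathbf y,\mathbf d_i-\mu\rangle}\le e^{\|\mathbf y\|^2/(4K)}.$$

Chernoff's bound now gives, for every context,

$$\Pr_{i\sim\nu}\big[|\langle\mathbf d_i-\mu,\mathbf f(\mathbf x)\rangle|>\varepsilon\big]\le2e^{-K\varepsilon^2/\Gamma^2}=\frac1{4kL^2}.$$

Draw $L$ blocks of $k$ independent samples from $\nu$. The hypothesis implies $\ell>(kL)^2e^{4K}$, so a repeated sample has probability less than $1/2$.

If block $S_j$ has no repetition, set $c_j=\langle\mu,\mathbf f(\mathbf x(S_j))\rangle$. The other blocks are independent of $S_j$. A union bound shows that some required inequality fails with probability at most $1/4$. A successful draw therefore exists. ∎

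The constant in Lemma C.2 comes from compactness. The next lemma gives explicit dependence on the degree, when the peak may be chosen among many points. Write $\|Q\|$ for the Euclidean norm of the coefficients.

**Lemma C.5 (A quantitative peak).** *Fix $J$, and fix $s^\circ$ such that $p=\sigma(s^\circ)$ is a rational interior point of $J$. There is $C$ with the following property. Let $D\ge2$, $k\ge CD^2\log D$ and $t_0\in\mathbb R$. Let $T\subset\mathbb R$ be such that every point of $J$ is within $1/k$ of some $\sigma(s^\circ+t)$, $t\in T$.*

*Then some real $Q$ of degree at most $D$, with $\|Q\|=1$, has $\widetilde Q$ vanishing to order at least $D^2/4$ at $t_0$ and $|\widetilde Q(t)|\ge D^{-CD^2}$ for some $t\in T$.*

*Proof.* Implied constants depend only on $J$ and $s^\circ$.

**Step 1 (An integer matrix).** Let $\beta$ be the denominator of $p$. Since $\beta^2R$ has integer coefficients, (2) shows that all derivatives of $\psi_p(\beta^2t)$ at $0$ are integers. By the product rule, the map

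$$B:Q\longmapsto\big(\beta^{2j}\widetilde Q^{(j)}(0)\big)_{0\le j\le3D^2}$$

has an integer matrix in the monomial basis. It is injective by Lemma C.1, so $\det(B^\top B)\ge1$. Cauchy's estimates bound its operator norm by some $\Lambda=D^{O(D^2)}$, with $\Lambda\ge1$.

**Step 2 (Choosing the polynomial).** Put $N=\binom{D+2}2$ and $h=\lceil N/2\rceil$. Let $\lambda_h$ be the $h$-th largest singular value of $B$. Then $1\le\Lambda^{h-1}\lambda_h^{N-h+1}$, and so $\lambda_h\ge1/\Lambda$.

Thus $\|BQ\|\ge\|Q\|/\Lambda$ on a subspace of dimension $h$. In this subspace, choose a unit vector $Q$ for which $\widetilde Q$ vanishes to order at least $h-1\ge D^2/4$ at $t_0$. Some derivative of $\widetilde Q$ at $0$, of order at most $3D^2$, has size at least $D^{-O(D^2)}$. Cauchy's estimates give

$$A:=\max_{|t|=1/8}|\widetilde Q(t)|\ge D^{-O(D^2)}.$$

**Step 3 (Interpolation).** Fix $\rho\in(0,1/8]$ with $\sigma(s^\circ+[-\rho,\rho])\subset J$. Let $K=\lceil C_1D^2\log D\rceil$, where $C_1$ is chosen below. Divide $[-\rho,\rho]$ into $K$ equal intervals. If $k/K$ is large enough, $T$ has a point within $\rho/(2K)$ of each midpoint. This gives nodes $t_1<\dots<t_K$ in $T\cap[-\rho,\rho]$, with gaps at least $\rho/K$.

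Let $I$ be the polynomial interpolating $\widetilde Q$ at these nodes. For $|t|=1/8$, Lagrange's formula gives

$$|I(t)|\le\frac{(K/(2\rho))^{K-1}}{(K-1)!}\max_j|\widetilde Q(t_j)|\le\Big(\frac e{2\rho}\Big)^K\max_j|\widetilde Q(t_j)|.$$

Hermite's remainder formula, integrated over the unit circle, gives

$$|\widetilde Q(t)-I(t)|\le\tfrac87\big(\tfrac27\big)^K\max_{|\xi|=1}|\widetilde Q(\xi)|\le\big(\tfrac27\big)^Ke^{O(D)}.$$

Choose $C_1$ so that this is at most $A/2$. Then $\max_j|\widetilde Q(t_j)|\ge(2\rho/e)^KA/2\ge D^{-O(D^2)}$. ∎

## D Proofs of Theorems 2.1–2.3

**Proof of Theorem 2.1.** Put $r=\lceil56/\kappa\rceil$ and $L=(3m)^{14r}$. Take $\theta$ from Lemma C.3 with $\tau/2$ in place of $\tau$, and put $\varepsilon=\theta L^{-1/r^2}$. For large $C$ and all $m\ge2$, the error satisfies

$$\eta\le m^{-C}\le\theta L^{-2}/4\le\varepsilon/4.$$

Attach to each pair of concepts a context witnessing distinctness. Suppose that $\log\ell>40\Gamma^2\varepsilon^{-2}\log(6L)$. Apply Lemma C.4 with $k=2$ and tolerance $\varepsilon/2$, and write $\mathbf x_j=\mathbf x(S_j)$.

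The two posteriors of $S_j$ differ by at least $\tau$ at $\mathbf x_j$. Hence some $i_j\in S_j$ satisfies $|p_{i_j}(\mathbf x_j)-\sigma(c_j)|\ge\tau/2$. For $h\ne j$,

$$|s_{i_h}(\mathbf x_j)-c_j|\le\varepsilon/2+2\eta\le\varepsilon.$$

The matrices $a_{i_h}(\mathbf x_j)$, $b_{i_h}(\mathbf x_j)$ and $s_{i_h}(\mathbf x_j)$ contradict Lemma C.3. Therefore

$$\log\ell\le40\,\Gamma^2\theta^{-2}(3m)^{\kappa/2}\log(6L)\le C\Gamma^2m^\kappa.\qquad∎$$

**Proof of Theorem 2.2.** Fix $s^\circ$ as in Lemma C.5, and call that lemma's constant $C_1$. Put $L=(3m)^D$. By the choice of $D$, both $L$ and $\Gamma^D$ are at most $e^{D^2}$.

Let $\varepsilon=D^{-C_2}$, where $C_2$ is chosen below. For large $C$, the error satisfies $\eta\le D^{-C_2D^2}\le\varepsilon/2$. Attach to each $k$-set a context witnessing gradedness. Suppose that the hypothesis of Lemma C.4 holds, and obtain $S_j$, $c_j$ and $\mathbf x_j=\mathbf x(S_j)$.

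For each $j$, apply Lemma C.5 with $t_0=c_j-s^\circ$ and $T=\{s_i(\mathbf x_j)-s^\circ:i\in S_j\}$. It gives $Q_j$ and $i_j\in S_j$ with

$$|\widetilde Q_j(s_{i_j}(\mathbf x_j)-s^\circ)|\ge D^{-C_1D^2}.$$

For our fixed $p$, the closed form of $\psi_p$ gives $|\psi_p(t)|=O(1+|t|)$ when $|\operatorname{Im}t|\le1$. Thus $|\widetilde Q_j|\le O(\Gamma)^D=e^{O(D^2)}$ on the unit disc around $t_0$. For $h\ne j$, the Schwarz lemma gives

$$|\widetilde Q_j(s_{i_h}(\mathbf x_j)-s^\circ)|\le e^{O(D^2)}(2\varepsilon)^{D^2/4}.$$

All logits have size at most $\Gamma+2\eta$, so all points in the chart $\Phi_{s^\circ}$ have coordinates $O(\Gamma)$. Evaluating $Q_j\circ\Phi_{s^\circ}$ at the encoder outputs, instead of the true log-posteriors, changes each value by at most $e^{O(D^2)}\eta$.

For large $C_2=C_2(J)$, the resulting matrix is strictly diagonally dominant. This contradicts (4). Therefore

$$\log\ell\le10\,\Gamma^2D^{2C_2}\log(3kL)\le\Gamma^2D^C\log k.\qquad∎$$

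**Proof of Theorem 2.3.** (a) Put $r=\lceil15/\gamma\rceil$ and $L=(3m)^{14r}$, and take $\theta$ from Lemma C.3. We have $L^{-1/r^2}\ge(3m)^{-14\gamma/15}$. For large $C$ and $m\ge C$, it follows that $m^{-\gamma}\le\theta L^{-1/r^2}$ and $m^{-C}\le\theta L^{-2}$. If $\ell\ge L$, use $L$ concepts as rows and their contexts as columns. This contradicts Lemma C.3.

(b) Consider the matrix with entries $\psi_{\sigma(c_i)}(s_i(\mathbf x_j)-c_i)$. By exactness, this entry is the second coordinate of $\Phi_{c_i}(a_i(\mathbf x_j),b_i(\mathbf x_j))$. Each row is therefore affine in $\mathbf f(\mathbf x_j)$, so the rank is at most $m+1$.

By (3), the diagonal entries are at least $\tau^2/(2e)$, and the others lie in $[0,e\varepsilon^2/2]$. Scale the rows to obtain a matrix $M$ with unit diagonal. Its other entries are at most $e^2\varepsilon^2/\tau^2\le(2m+2)^{-1/2}$. Hence

$$\ell^2=(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2\le(m+1)\ell+\ell^2/2,$$

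which gives $\ell\le2m+2$. ∎

## E Proofs of the Constructions

**Proof of Proposition 3.1.** Choose random sign vectors in $\mathbb R^{m-1}$ and normalize them. Hoeffding's inequality and a union bound give $\ell$ unit vectors with $|\langle\mathbf e_i,\mathbf e_j\rangle|\le\varepsilon/(8k)$ for $i\ne j$. Put $\mathbf d_i=(\mathbf e_i,-2)$.

For a tuple $(i_1,\dots,i_k)$, let $G$ be the Gram matrix of its vectors. The absolute row sums of $G-I$ are at most $1/8$. The solution of $Gy=(\sigma^{-1}(\pi_j)+2)_j$ therefore has $\|y\|_\infty\le5$. Give this tuple a context with

$$\mathbf f=\Big(\sum_jy_j\mathbf e_{i_j},\,1\Big),$$

and define $s_i=\langle\mathbf d_i,\mathbf f\rangle$ for every $i$. The chosen concepts have the required posteriors, and all other logits lie within $\varepsilon$ of $-2$. Also $\|\mathbf f\|^2\le30k$ and $\|\mathbf d_i\|^2=5$, which gives the norm bound.

For $k=1$, the active posterior is $3/4$ and the others are at most $\sigma(-1)$. The family is thus $1/4$-distinct, and it is a $(1/2,\varepsilon)$-sparse code with baseline $-2$.

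For the linear encoder, replace each function $\log\sigma(\pm s)$ by its affine interpolant at $s=-2$ and $s=\log3$. The interpolant is exact on active entries. Its slope differs from the true slope by at most $1$, so the error on other entries is at most $\varepsilon$. The two interpolants differ by $s$, so the gain is unchanged. ∎

**Proof of Proposition 3.2.** Put $G=\lceil k\log_2\ell\rceil$. A random map $[\ell]\to[k^2]$ is injective on a given $k$-set with probability more than $1/2$. By a union bound, there are maps $h_1,\dots,h_G$ such that every $k$-set is mapped injectively by at least one of them.

Index the coordinates by $[G]\times[k^2]\times\{0,1\}$. Let $\mathbf u_i$ be the indicator of the coordinates $(g,h_g(i),1)$, $g\in[G]$. Let $\mathbf v_i$ be the indicator of the coordinates $(g,h_g(i),0)$.

Given a tuple $(i_1,\dots,i_k)$, choose $g$ for which $h_g$ is injective on it. Assign the value $\pi_j$ to bucket $h_g(i_j)$, and $1/2$ to each remaining bucket. If bucket $t$ has value $q_t$, put $\log q_t$ in coordinate $(g,t,1)$ of $\mathbf f$ and $\log(1-q_t)$ in coordinate $(g,t,0)$. Set all other coordinates to zero.

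With $p_i=q_{h_g(i)}$, the encoder is exact. Finally, $\|\mathbf u_i-\mathbf v_i\|^2=2G$ and $\|\mathbf f\|^2\le3k^2$, so the squared gain is at most $6k^2G=3m$. ∎

**Proof of Proposition 3.3.** Use the baseline $-2$. Write $\psi=\psi_{\sigma(-2)}$ and $t_*=2+\log3$. Let $\alpha\ge1$ be an integer.

**Step 1 (Small displacements that sum to a large one).** The function

$$y\longmapsto\alpha\big(\psi(t_*/\alpha+y)+\psi(-y)\big)$$

is at most $\psi(t_*)$ at $y=0$, by convexity, and tends to infinity. Choose $y\ge0$ at which it equals $\psi(t_*)$. Put $t_+=t_*/\alpha+y$, $t_-=-y$ and $Z_\pm=(t_\pm,\psi(t_\pm))$. Then

$$\alpha(Z_++Z_-)=(t_*,\psi(t_*)).\tag{5}$$

Since $\psi(t_\pm)\le\psi(t_*)/\alpha$, (3) gives $|t_\pm|\le C_0/\sqrt\alpha$ for an absolute constant $C_0$.

**Step 2 (An affine plane).** Let $q\ge2\alpha$ be prime. Index both concepts and contexts by the points of $\mathbb F_q^2$. Label $\alpha$ parallel classes of lines by $+$, and $\alpha$ other classes by $-$. Let $\mathbf f(\mathbf x)$ be the indicator of the labelled lines through $\mathbf x$, followed by a constant coordinate. Its dimension is $2\alpha q+1$.

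For a concept $i$, add up $Z_\pm$ over the labelled lines containing both $i$ and $\mathbf x$. This sum is linear in $\mathbf f(\mathbf x)$. If $\mathbf x\ne i$, it is $0$, $Z_+$ or $Z_-$. If $\mathbf x=i$, it is the point (5).

All four points lie on the graph of $\psi$. Applying $\Phi_{-2}^{-1}$ therefore gives exact log-posterior pairs that are linear in $\mathbf f$. They define a $(1/2,C_0/\sqrt\alpha)$-sparse code with $q^2$ concepts.

**Step 3 (Parameters).** Take $\alpha=\lceil C_0^2/\varepsilon^2\rceil$. If $\varepsilon\ge Cm^{-1/4}$ with $C$ large, Bertrand's postulate gives a prime $q$ with

$$2\alpha\le\frac{m-1}{4\alpha}\le q\le\frac{m-1}{2\alpha}.$$

Pad $\mathbf f$ with zeros to width $m$. The number of concepts is $q^2=\Omega(\varepsilon^4m^2)$. ∎
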